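# ON THE EXACT ACCURACY OF CROSS-VALIDATION FOR LOCAL SMOOTHING OF DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fan, Hall, Martin and Patil showed that cross-validation over a class of smooth bandwidth functions approximates the integrated squared error of an $r$'th order kernel density estimator with uniform error $o\{(nh)^{-1}\}$, where $h=n^{-1/(2r+1)}$. We prove, on a compact interval and under weaker assumptions, that the mean of this error has exact order $n^{-1}h^{-1/2}$. We then determine how much is lost by minimizing the criterion. Suppose that the bandwidth functions have $s$ bounded derivatives, that the kernel is symmetric and compactly supported with a Lipschitz derivative, that the density has $r+s$ bounded continuous derivatives and is positive on the interval, and that the bounds defining the class avoid a countable set. Put $\nu=2rs+r+s$. Then the excess integrated squared error of cross-validation, multiplied by $n^{2\nu/(2\nu+1)}$, converges almost surely to a constant, which we identify. The constant is positive when the best member of the class equals the pointwise optimal bandwidth on a set of positive measure. In that case, over neighbourhoods defined by fewer than $\nu$ derivatives, cross-validation has the locally minimax rate but not the minimax constant, and a double kernel rule has both. With more than $\nu$ derivatives the minimax constant is zero.

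**KEY WORDS AND PHRASES.** Bandwidth function, cross-validation, density estimation, double kernel method, efficiency, local asymptotic minimax, local smoothing.

**AMS SUBJECT CLASSIFICATION.** Primary 62G07, Secondary 62G20.

**SHORT TITLE.** Accuracy of local smoothing.

## 1. Introduction.

A density with both sharp and flat features calls for a bandwidth that changes with location. Hall and Schucany (1989) and Mielniczuk, Sarda and Vieu (1989) chose one by cross-validating separately near each point. Fan, Hall, Martin and Patil (1993, 1996) proposed minimizing a single cross-validation criterion over a class of smooth bandwidth functions. Their theorem states that the criterion, the integrated squared error (ISE) and its mean (MISE) agree to first order, uniformly in the class. It does not say how close the agreement is, how much is lost by using the selected function, or whether another selector would lose less.

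For one global bandwidth these questions have classical answers. Stone (1984) proved first-order optimality, and Hall (1984) found the size of the fluctuations of ISE. Hall and Marron (1987a) showed that the excess of the cross-validated ISE over the smallest ISE, multiplied by $n$, converges in law to a multiple of a chi-squared variable. Hall and Marron (1987b) showed that no selector improves the rate, and Hall and Johnstone (1992) obtained an information bound and a selector attaining it. Maillard (2021) has given a local analysis of cross-validation for the cut-off of a series estimator. All these results concern a single smoothing parameter.

The results known to us for larger families are of a different kind. Dalelane (2005) and Lerasle, Magalhães and Reynaud-Bouret (2016) proved oracle inequalities with leading constant tending to one, for selecting the shape of a convolution kernel and for selecting from a finite family of kernels, respectively. Lepski (2015) proved oracle inequalities up to a constant factor for varying bandwidths in white noise. Devroye and Lugosi (2000) showed, for $L^1$ error, that one cannot compete with the best unrestricted bandwidth function. None of this work identifies the second-order term for an infinite-dimensional class of bandwidths.

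We identify that term. First we replace both remainders in the theorem of Fan et al. by their exact order, under weaker conditions than theirs. Next, for a smooth symmetric kernel, a smooth density that is positive on the interval of estimation, and all but countably many choices of the bounds defining the class, we find the almost sure limit of the normalized excess ISE of cross-validation. Unlike the limit of Hall and Marron, it is not random. Finally we find the smallest constant attainable by any selector, in the local minimax sense, for every admissible integer degree of smoothness except one critical value. Below that value, whenever the second-order term is present, cross-validation misses the best constant by a factor that does not depend on the density.

Section 2 defines the quantities entering these limits. The theorems are stated in Section 3, some constants are evaluated in Section 4, and Section 5 contains the proofs.

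## 2. Bandwidth functions and a white noise problem.

**2.1. Introduction and summary.** Subsection 2.2 defines the estimators and criteria. Subsection 2.3 describes the best bandwidth function in the class, and the set on which the constraints do not affect it. On that set, selection behaves locally like constrained least squares in white noise. Subsection 2.4 introduces the constant associated with the latter problem.

**2.2. Definition of the estimators and criteria.** Let $X_1,\dots,X_n$ be independent with density $f$. Let $K$ be a kernel of order $r\ge2$, so that

$$\int K=1,\qquad \int x^jK(x)\,dx=0\quad(1\le j<r),\qquad \int x^rK(x)\,dx=r!\,\lambda\ne0. \tag{2.1}$$

Write $K_t(x)=t^{-1}K(x/t)$, $R=\int K^2$ and $h=n^{-1/(2r+1)}$.

Fix a compact interval $I$, an integer $s\ge1$, and constants $0<B_2<B_3$ and $B_4>0$. Put

$$G=\{g:I\to[B_2,B_3]\ :\ |g^{(s)}|\le B_4\}.$$

A bound on $g^{(s)}$ always means that $g^{(s-1)}$ is absolutely continuous and that the bound holds almost everywhere. The class $G$ is convex, and compact in $C(I)$. The class of Fan et al. corresponds to $s=r$ and $I=[-B_1,B_1]$. We measure error on $I$, where the bandwidth is defined:

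$$\hat f_g(x)=\frac1n\sum_iK_{hg(x)}(x-X_i),\qquad \mathrm{ISE}(g)=\int_I(\hat f_g-f)^2,\qquad \mathrm{MISE}(g)=E\,\mathrm{ISE}(g),$$

$$\mathrm{CV}(g)=\int_I\hat f_g^2-\frac{2}{n(n-1)}\sum_{i\ne j}1_I(X_i)K_{hg(X_i)}(X_i-X_j),\qquad T=\frac2n\sum_i1_I(X_i)f(X_i)-\int_If^2 .$$

Let $\hat g$ be any measurable minimizer of CV over $G$.

**2.3. The best bandwidth function.** Our second-order results use the following conditions:

$$K\text{ satisfies (2.1), is symmetric and compactly supported, and has a Lipschitz derivative;} \tag{2.2}$$

$$f\text{ has bounded continuous derivatives of orders }0,\dots,r+s,\text{ and is positive on }I. \tag{2.3}$$

Define

$$\beta(x,t)=\lambda t^rf^{(r)}(x),\qquad m(x,t)=Rf(x)/t+\beta(x,t)^2,\qquad M(g)=\int_Im\{x,g(x)\}\,dx .$$

Then $M$ is the limit of $nh\,\mathrm{MISE}$. It is strictly convex, and so has a unique minimizer $g_*$ in $G$. The pointwise minimizer of $m$ is

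$$g_0(x)=\big[Rf(x)/\{2r\lambda^2f^{(r)}(x)^2\}\big]^{1/(2r+1)} .$$

This is infinite at zeros of $f^{(r)}$, so we do not assume that $g_0\in G$. Instead we put

$$A=\{x\in I:g_*(x)=g_0(x)\},$$

and suppose that

$$\{x\in I: g_0(x)\in\{B_2,B_3\}\}\ \text{ and }\ \{x\in I: g_0(x)<\infty,\ |g_0^{(s)}(x)|=B_4\}\ \text{ are null sets.} \tag{2.4}$$

For given $f$ and $K$, this excludes at most countably many values of each bound. The set $A$ equals $I$ when $g_0\in G$. The next result shows that it has positive measure much more generally.

**PROPOSITION 1.** *Assume (2.2) and (2.3). If $B_2<g_0(x_0)<B_3$ at an interior point $x_0$ of $I$, then $A$ contains a neighbourhood of $x_0$ for all sufficiently large $B_4$.*

**2.4. A white noise problem.** Let $W$ be standard Brownian motion. For $|\gamma|<1$ and $L\ge1$ put

$$F(L,\gamma)=E\sup\Big\{\int_0^Lv\,dW-\frac12\int_0^Lv^2\ :\ |v^{(s)}+\gamma|\le1\Big\},$$

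where the first integral is defined by parts. Define $F^0(L,\gamma)$ in the same way, using only functions $v$ with compact support in $(0,L)$.

**PROPOSITION 2.** *As $L\to\infty$, $F(L,\gamma)/L$ and $F^0(L,\gamma)/L$ have a common limit $\kappa_s(\gamma)$. The function $\kappa_s$ is positive, bounded and concave on $(-1,1)$.*

We have no closed form for $\kappa_s$, but it cancels from every comparison between selectors made below.

## 3. Accuracy of adaptive bandwidth choice.

We begin with the two remainders studied by Fan et al.,

$$\Delta_1=\sup_{g\in G}|\mathrm{CV}(g)+T-\mathrm{ISE}(g)|,\qquad \Delta_2=\sup_{g\in G}|\mathrm{ISE}(g)-\mathrm{MISE}(g)| .$$

**THEOREM 1.** *Let $K$ satisfy (2.1), have compact support, and be Hölder continuous with exponent $\delta\in[1/s,1]$. Let $f$ be bounded, with $r$ bounded derivatives. Then for $j=1,2$ and every $p\ge1$,*

$$(E\Delta_j^p)^{1/p}=O(n^{-1}h^{-1/2}).$$

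*Hence $\Delta_j=O(n^{-1+\epsilon}h^{-1/2})$ with probability one, for each $\epsilon>0$. If $\int_If>0$, then also $\liminf nh^{1/2}E\Delta_j>0$.*

Fan et al. obtained $o\{(nh)^{-1}\}$ with $s=r$ and $\delta=2/r$. They required $r$ derivatives of $g$ in order to bound a term which they call $D_2$. That term enters only through $D_2-D_3$, which does not depend on $g$, and this is why fewer derivatives suffice.

Theorem 1 bounds the excess ISE of $\hat g$ by a quantity of order $n^{-1}h^{-1/2}$. The true excess is smaller. To describe it, put

$$\ell=h^{1/(2s+1)},\qquad q=\frac{4s}{2s+1},\qquad \nu=2rs+r+s,$$

so that $n\ell=n^{2\nu/(2\nu+1)}$. Let $\dot K(x)=-\{xK(x)\}'$, and define

$$a_0=\int(K*\dot K)^2,\qquad a_1=a_0+\tfrac14rR,\qquad a_2=\int(K*\dot K-\dot K)^2,\qquad a_3=\int(K*\dot K)(K*\dot K-\dot K).$$

Taking Fourier transforms shows that $a_0,a_2>0$. The density enters our limits only through

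$$\Gamma=8^{q/2}\{(2r+1)R\}^{1-q}B_4^{2-q}\int_A\kappa_s\{g_0^{(s)}(x)/B_4\}\,f(x)\,g_0(x)^{-3/(2s+1)}\,dx . \tag{3.1}$$

Lemma 2 below shows that $|g_0^{(s)}|<B_4$ almost everywhere on $A$. Thus $\Gamma$ is well defined, and it is positive exactly when $A$ has positive measure. Finally, put

$$C_{\rm cv}=a_1^{q/2}+(q-1)a_2^{q/2}-q\,a_3\,a_2^{q/2-1},\qquad C_{\rm opt}=a_1^{q/2}-a_0^{q/2}.$$

**THEOREM 2.** *Assume (2.2)–(2.4). Then with probability one,*

$$n\ell\,\{\mathrm{ISE}(\hat g)-\min_G\mathrm{ISE}\}\to\Gamma C_{\rm cv},$$

$$n\ell\,\{\mathrm{MISE}(\hat g)-\min_G\mathrm{MISE}\}\to\Gamma(q-1)a_2^{q/2},$$

$$n\ell\,\{\mathrm{ISE}(g_*)-\min_G\mathrm{ISE}\}\to\Gamma a_1^{q/2}.$$

To improve on cross-validation we use the double kernel idea of Devroye (1989), whose $L^2$ form was studied for a global bandwidth by Jones (1998). Let $\tilde K$ be Lipschitz and compactly supported, with integral one. Put $\tilde f(x)=n^{-1}\sum_i\tilde K_{\tilde h}(x-X_i)$, and let $\tilde g$ be a measurable minimizer over $G$ of

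$$\mathrm{DK}(g)=\int_I(\hat f_g-\tilde f)^2 .$$

We consider two pilot estimators, the second indexed by an integer $k$:

$$\tilde h=h\ell^{-1/(2r+2)};\quad \tilde K\text{ vanishes near }0\text{ and has zero moments of orders }1,\dots,r; \tag{3.2}$$

$$\tilde h=n^{-1/(2k+1)};\quad \tilde K\text{ has zero moments of orders }1,\dots,k-1. \tag{3.3}$$

Let $\|\cdot\|_{(k)}$ be the largest of the supremum norms of the derivatives of orders $0,\dots,k$. Let $\mathcal F_n$ be the set of densities $\varphi$ with $\|\varphi-f\|_{(r)}\le h$ and $\|\varphi-f\|_{(k)}\le1$. A *selector* $\check g$ is any statistic with values in $G$. Its local maximum excess is

$$\mathcal R_n(\check g)=n\ell\sup_{\varphi\in\mathcal F_n}E_\varphi\{\mathrm{ISE}(\check g)-\min_G\mathrm{ISE}\},$$

where ISE is computed with respect to $\varphi$.

**THEOREM 3.** *Assume (2.2)–(2.4). Let $k\ge r+s$ be an integer with $\|f\|_{(k)}<\infty$.*

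*(a) We have $\mathcal R_n(\hat g)\to\Gamma C_{\rm cv}$. With the pilot (3.2), $\mathcal R_n(\tilde g)\to\Gamma C_{\rm opt}$.*

*(b) If $k<\nu$, then $\inf_{\check g}\mathcal R_n(\check g)\to\Gamma C_{\rm opt}$, the infimum being over all selectors.*

*(c) If $k>\nu$, then $\mathcal R_n(\tilde g)\to0$ with the pilot (3.3).*

The difference $C_{\rm cv}-C_{\rm opt}$ is the amount by which the strictly convex functional $\psi\mapsto(\int\psi^2)^{q/2}$, evaluated at $K*\dot K$, exceeds its tangent at $K*\dot K-\dot K$. It is therefore positive for every kernel satisfying (2.2). When $\Gamma>0$ and $k<\nu$, cross-validation thus has the best rate and an inefficiency $C_{\rm cv}/C_{\rm opt}>1$ that depends only on $K$ and $s$. We do not determine the minimax constant for $k=\nu$.

The threshold $\nu$ has a simple explanation. The minimizer of ISE responds to fluctuations of the empirical distribution on the spatial scale $\ell=n^{-1/(2\nu+1)}$. A density with fewer than $\nu$ derivatives can imitate those fluctuations, and a smoother one cannot.

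## 4. Numerical results.

The kernel constants are easily evaluated for the standard normal kernel, for which $r=2$. That kernel does not have compact support, so the following values are limits along smooth truncations of it. Parseval's identity gives

$$a_0=\tfrac34\,2^{-5/2}R,\qquad a_1=a_0+\tfrac12R,\qquad a_3=a_0-\tfrac34(\tfrac32)^{-5/2}R,\qquad a_2=2a_3-a_0+\tfrac34R .$$

| $s$ | order $\ell^{2s}$ of relative excess | $\nu$ | $C_{\rm cv}/C_{\rm opt}$ | $a_1^{q/2}/C_{\rm opt}$ |
|---|---|---|---|---|
| 1 | $n^{-2/15}$ | 7 | 2.44 | 1.55 |
| 2 | $n^{-4/25}$ | 12 | 2.47 | 1.40 |
| 3 | $n^{-6/35}$ | 17 | 2.48 | 1.36 |

The second row is the setting of Fan et al. There, when $\Gamma>0$, the double kernel rule removes about 60% of the asymptotic excess of cross-validation. The last column shows that it also has smaller ISE than the unknown function $g_*$. These are asymptotic comparisons; we report no simulations.

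## 5. Proofs.

The proof has nine steps. Steps (i)–(iii) give Theorem 1, Steps (iv) and (v) give the propositions, and the remaining steps give Theorems 2 and 3.

Several devices are borrowed. The rate $\ell^{2s}$ is the usual one for least squares over a smoothness class (van de Geer 2000), with $h^{-1}$ as sample size. Chatterjee (2014) related the error of convex least squares to a Gaussian maximum. The comparison of free and fixed boundary values on large blocks comes from stochastic homogenization (Dal Maso and Modica 1986), and differentiation of a convex limit from statistical mechanics (Griffiths 1964). The lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit 1995).

### Step (i). Notation.

Positive constants $C,c$ do not depend on $n$ or $g$, and $\|Z\|_p=(E|Z|^p)^{1/p}$. The data have density $\varphi$. For Theorem 1, $\varphi=f$. Elsewhere $\varphi=\varphi_n$ is an arbitrary sequence from $\mathcal F_n$, with $k=r+s$ for Theorem 2; conclusions are therefore uniform over $\mathcal F_n$. We compute ISE, MISE and $T$ from $\varphi$, but $\beta$, $m$ and $g_*$ from $f$.

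Until stated otherwise, $\{X_i\}$ is a Poisson process with intensity $n\varphi$. Sums run over all its points, and normalizations still use $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. The process has exactly $n$ points with probability at least $cn^{-1/2}$, so such statements carry over to samples of size $n$. They then hold eventually with probability one, by the Borel–Cantelli lemma.

We write $Z\prec a$ if, for every $\epsilon>0$, $|Z|\le n^\epsilon a$ w.o.p., simultaneously for all values of any parameters. Bounds $\|Z\|_p\le C_pa$ for all $p$ imply this, simultaneously for polynomially many variables. We say $Z_n\to z$ w.o.p. if $|Z_n-z|\le\epsilon$ w.o.p. for each $\epsilon>0$.

For an interval $S$ put $[\psi]_S=\sup_S|\psi|+|S|\,\mathrm{Lip}_S(\psi)$. If $|S|=d$, then subtraction of a Taylor polynomial and equivalence of norms on polynomials give

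$$\sup_S|v^{(j)}|\le C\Big\{d^{-j-1/2}\Big(\int_Sv^2\Big)^{1/2}+d^{s-j}\sup_S|v^{(s)}|\Big\},\qquad 0\le j\le s. \tag{5.1}$$

In particular, the members of $G$ are uniformly Lipschitz. If $Y_1,\dots,Y_N$ are centred and have bounded range of dependence, the Marcinkiewicz–Zygmund inequality gives

$$\Big\|\sum Y_j\Big\|_p\le C_pN^{1/2}\max_j\|Y_j\|_p,\qquad p\ge2. \tag{5.2}$$

Define the compensated integrals

$$U_1(w)=\sum_iw(X_i)-n\int w\varphi,$$

$$U_2(w)=\sum_{i\ne j}w(X_i,X_j)-n\sum_i\int\{w(X_i,y)+w(y,X_i)\}\varphi(y)\,dy+n^2\iint w(y,z)\varphi(y)\varphi(z)\,dy\,dz .$$

Their arguments will be written as functions of $y$ and of $(y,z)$. They are centred and mutually uncorrelated, and $EU_1(w)^2=n\int w^2\varphi$. The value of $U_2(w)$ is unchanged by symmetrizing $w$, and for symmetric $w$ we have $EU_2(w)^2=2n^2\iint w^2\varphi\varphi$.

We also use the moment formula for bounded, compactly supported $w$ (Last and Penrose 2017, Chapter 12). It expresses $EU_j(w)^p$ as a sum over partitions of the $jp$ arguments of $w^{\otimes p}$ into classes of size at least two, with no class containing two arguments of the same factor. Each term is obtained by identifying the arguments within each class and integrating each class against $n\varphi$.

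### Step (ii). A maximal inequality.

**LEMMA 1.** *Let $S$ be a bounded interval and $n^{-1}\le d\le|S|$. Let $s\ge1$ be any integer and $\delta\in[1/s,1]$. Suppose that $w_1(y,t)$ and $w_2(y,z,t)$ are measurable, bounded by one, and $\delta$-Hölder in $t\in[-1,1]$ with constant one. Suppose that both vanish for $y\notin S$, and that $w_2$ vanishes for $|y-z|>Cd$. Then, with suprema over all $v:S\to[-1,1]$ satisfying $|v^{(s)}|\le C|S|^{-s}$,*

$$\big\|\sup_v|U_1\{w_1(y,v(y))\}|\big\|_p\le C_p(n|S|)^{1/2},\qquad \big\|\sup_v|U_2\{w_2(y,z,v(y))\}|\big\|_p\le C_p\,n(d|S|)^{1/2}. \tag{5.3}$$

*Proof.* It suffices to take $p$ large and even. We first prove the bounds for a single $v$ and any interval with $|S|\ge1/n$, allowing $|S|<d$. For $U_1$ the moment formula has at most $p/2$ classes, each contributing at most $Cn|S|$.

For $U_2$, suppose first that $|S|\le2d$. A class containing a $y$-argument contributes at most $Cn|S|$, and any other class at most $Cnd$. There are at most $p$ classes, and at most $p/2$ of the second kind. Each term is therefore at most $C_p(n|S|)^{p/2}(nd)^{p/2}$. If $|S|>2d$, cut $S$ into pieces of length between $d$ and $2d$ and apply (5.2).

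Now divide $S$ into $2^j$ equal intervals. On each of them, $v$ is within $C2^{-js}$ of a bounded polynomial of degree less than $s$. Discretize the coefficients and truncate to $[-1,1]$. This gives a set of at most $C2^{js^2}$ functions on that interval, one of which is within $C2^{-js}$ of $v$.

Let $b$ be the relevant right side of (5.3). Replacing the approximation of level $j-1$ by that of level $j$ on one interval changes the integral by one of at most $C2^{2js^2}$ random variables. Each has $L^p$ norm at most $Cb\,2^{-js\delta-j/2}$. The total change at level $j$, maximized over $v$, thus has norm at most

$$Cb\,2^{j(1/2-s\delta+2s^2/p)} .$$

This is summable in $j$ when $p>4s^2$. Level zero contributes at most $Cb$.

Stop when the intervals have length between $1/n$ and $2/n$. The remaining error in the integrand is at most $C(n|S|)^{-1}$. Replace the integrand by the indicator of its permitted support, and all signs in $U_1$ and $U_2$ by plus signs. Counting points in intervals of length $d$ shows that the results have norms $O(n|S|)$ and $O(n^2d|S|)$. The remaining errors therefore have norms $O(1)$ and $O(nd)$, which are within the required bounds. ∎

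When we apply the lemma to expressions involving a bandwidth multiplier, we first project that multiplier onto $[B_2,B_3]$. This preserves all the bounds used.

### Step (iii). Proof of Theorem 1.

Put

$$\alpha=(h/n)^{1/2}\Big(\sum_i\delta_{X_i}-n\varphi\,dx\Big),\qquad \xi(x,t)=\int K_{ht}(x-y)\,\alpha(dy),\qquad \beta_n(x,t)=h^{-r}(K_{ht}*\varphi-\varphi)(x).$$

Inside integrals over $I$, these functions and $\beta$ are evaluated at $(x,g(x))$. Since $nh=h^{-2r}$, we have $(nh)^{1/2}(\hat f_g-\varphi)=\xi+\beta_n$. By Taylor's formula,

$$\beta_n(x,t)=\int K_t(z)(-z)^r\int_0^1\frac{(1-\tau)^{r-1}}{(r-1)!}\,\varphi^{(r)}(x-\tau hz)\,d\tau\,dz . \tag{5.4}$$

Hence $\beta_n$ is uniformly bounded and uniformly $\delta$-Hölder in $t$. Define

$$Q(g)=\frac hnU_2\Big\{\int_IK_{hg(x)}(x-y)K_{hg(x)}(x-z)\,dx\Big\},\qquad D(g)=\frac{2h}nU_2\{1_I(y)K_{hg(y)}(y-z)\}.$$

The definition of $U_2$, and the identity $U_1(w)U_1(w')=U_2(w\otimes w')+\sum_i(ww')(X_i)$, give for every configuration of points

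$$nh\,\mathrm{ISE}(g)=M_n(g)+Q(g)+2\int_I\beta_n\xi+E_1(g), \tag{5.5}$$

$$nh\{\mathrm{ISE}(g)-\mathrm{CV}(g)-T\}=D(g)+2\int_I\beta_n\,d\alpha+E_2(g). \tag{5.6}$$

Here

$$M_n(g)=\int_I\{\beta_n^2+h(K_{hg(x)}^2*\varphi)(x)\}\,dx=nh\,\mathrm{MISE}(g)+O(h),$$

$$E_1(g)=\frac hnU_1\Big\{\int_IK_{hg(x)}(x-y)^2dx\Big\},\qquad E_2(g)=\frac{2h}{n(n-1)}\sum_{i\ne j}1_I(X_i)K_{hg(X_i)}(X_i-X_j).$$

Lemma 1 applies directly to $D$ and to $\int_I\beta_n\,d\alpha$. For $Q$, substitute $x=y+h\tau$ to obtain

$$Q(g)=\frac1n\int U_2\big[1_I(y+h\tau)\,K_{g(y+h\tau)}(\tau)\,K_{g(y+h\tau)}\{\tau+(y-z)/h\}\big]\,d\tau . \tag{5.7}$$

The range of $\tau$ is bounded. We apply the lemma for each $\tau$ on the translated interval, and then use Minkowski's inequality. The same substitution handles $\int_I\beta_n\xi$ and $E_1$.

The suprema over $G$ of the four main random terms therefore have $L^p$ norms $O(h^{1/2})$, and that of $E_1$ has norm $O(n^{-1/2})$. The supremum of $|E_2|$ is at most $Cn^{-2}$ times the number of pairs within distance $Ch$ having a member in $I$. It has norm $O(h)$.

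These moment bounds hold for samples of size $n$ as well. Indeed, suppose a set has probability $\rho\le1/2$. The law of the sample points in it has a density with respect to the corresponding Poisson law. On configurations of $j$ points this density is

$$P\{\mathrm{Poisson}(n-n\rho)=n-j\}\big/P\{\mathrm{Poisson}(n)=n\}\le C .$$

Cut $I$ into a fixed number of intervals whose $Ch$-neighbourhoods have probability at most $1/2$, and bound the contribution of each separately. This proves the upper bounds. The almost sure statement follows from Markov's inequality and the Borel–Cantelli lemma.

For the lower bound take a sample of size $n$ and a constant function $g\equiv t$. Apart from constants and sums of functions of one observation, each of the two differences is a $U$-statistic multiplied by a factor tending to $\pm1$. The kernels are

$$1_I(y)K_{ht}(y-z)+1_I(z)K_{ht}(z-y)\qquad\text{and}\qquad\int_IK_{ht}(x-y)K_{ht}(x-z)\,dx .$$

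Each has second moment at least $c/h$ and bounded conditional means. Orthogonality in Hoeffding's decomposition gives $E\Delta_j^2\ge cn^{-2}h^{-1}$. Finally, $E\Delta_j\ge(E\Delta_j^2)^{3/2}(E\Delta_j^4)^{-1/2}$ by Hölder's inequality. ∎

### Step (iv). Properties of $g_*$.

From now on (2.2) and (2.3) are in force. Write $u=g-g_*$ and $H(g)=M(g)-M(g_*)$. Let $m_j(x)=\partial_t^jm\{x,g_*(x)\}$ and

$$\varrho(x,u)=m\{x,g_*(x)+u\}-m\{x,g_*(x)\}-m_1(x)u .$$

For admissible $u$ we have $\varrho\ge cu^2$ and $\varrho=\frac12m_2u^2+O(|u|^3)$. Also $A=\{m_1=0\}$.

**LEMMA 2.** *Assume (2.4) as well. There are integrable functions $\Lambda$ and $\zeta$ such that, for all $g\in G$,*

$$H(g)\ge\int_I\{\varrho(x,u)+|\Lambda u^{(s)}|+|\zeta u|\}\,dx, \tag{5.8}$$

*and such that almost every $x\in I$ is of one of the following types.*

1. *On a neighbourhood of $x$, we have $g_*=g_0$, $B_2<g_0<B_3$ and $|g_0^{(s)}|<B_4$.*
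2. *$x\notin A$, and $|\Lambda|$ is bounded away from zero near $x$.*
3. *$x\notin A$, and $x$ is a Lebesgue point of $\zeta$ with $\zeta(x)\ne0$.*

*Proof.* Optimality gives $\int m_1u\ge0$ on $G$. In $C(I)$ write $G=G_1\cap G_2$, where $G_1$ imposes only the derivative bound and $G_2$ only the range bounds. The constant $(B_2+B_3)/2$ belongs to $G_1$ and to the interior of $G_2$. The normal cone of $G$ at $g_*$ is therefore the sum of the two normal cones (Ekeland and Temam 1976, Chapter I, §5). That is, $m_1\,dx=\zeta_1+\zeta_2$ for finite signed measures with $\int u\,d\zeta_j\ge0$ whenever $g\in G_j$.

The positive and negative parts of $\zeta_2$ are carried by $\{g_*=B_2\}$ and $\{g_*=B_3\}$ respectively. Thus $\int u\,d\zeta_2=\int|u|\,d|\zeta_2|$ on $G$. Let $\zeta$ be the density of the absolutely continuous part of $\zeta_2$.

The measure $\zeta_1$ annihilates polynomials of degree less than $s$. Hence

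$$\int u\,d\zeta_1=\int\Lambda u^{(s)},\qquad \Lambda(y)=\int_{x>y}\frac{(x-y)^{s-1}}{(s-1)!}\,\zeta_1(dx).$$

Nonnegativity on $G_1$ forces $g_*^{(s)}=-B_4\,\mathrm{sgn}\,\Lambda$ almost everywhere on $\{\Lambda\ne0\}$. So $\Lambda u^{(s)}\ge0$, and (5.8) follows.

An almost everywhere differentiable function has zero derivative at almost every point of its zero set. Applying this $s$ times to $\Lambda$, we see that the absolutely continuous part of $\zeta_1$ has density zero almost everywhere on $\{\Lambda=0\}$. There $\zeta=m_1$. Since $\Lambda$ is continuous off a countable set, almost every point outside $A$ is of type 2 or 3.

Let $A'$ be the set of density points of the closed set $A$. Each is a limit, from both sides, of other points of $A'$. By induction, the derivatives of $g_*-g_0$ of orders less than $s$ vanish on $A'$, and the $s$'th vanishes almost everywhere on $A'$. By (2.4) and continuity, $g_0$ satisfies all the constraints strictly near almost every $x\in A'$.

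Choose $x_1<x<x_2$ in $A'$ within such a neighbourhood. Replacing $g_*$ by $g_0$ on $[x_1,x_2]$ gives a member of $G$ and does not increase $M$. By uniqueness $g_*=g_0$ there, so $x$ is of type 1. ∎

*Proof of Proposition 1.* We use an iteration of De Giorgi's type, with constants independent of $B_4$. Choose $\rho>0$ so that $[x_0-2\rho,x_0+2\rho]\subset I$ and $g_0$ maps this interval into $(B_2,B_3)$. Take $B_4\ge1$ so large that $|g_0^{(s)}|\le B_4/2$ there. Put

$$w=g_*-g_0,\qquad \rho_j=(1+2^{-j})\rho,\qquad b_j=\rho_j-\rho_{j+1},\qquad e_j=\int_{|x-x_0|\le\rho_j}w^2 .$$

Let $\bar g_0$ be the projection of $g_0$ onto $[B_2,B_3]$. It is a uniform limit of smooth functions with values in that interval, and $M(g)-M(\bar g_0)\ge c\int_I(g-\bar g_0)^2$. Therefore $e_0\to0$ as $B_4\to\infty$. It suffices to show that, for a small fixed $\epsilon$, the inequality $e_j\le\epsilon b_j^{2s+1}$ passes from $j$ to $j+1$.

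We may suppose $e_j>0$, and define $d$ by $B_4^2d^{2s}=e_j/b_j$. Then $d\le\epsilon^{1/(2s)}b_j$ and $B_4d^s\le\epsilon^{1/2}\rho^s$. Each component of $\{\rho_{j+1}\le|x-x_0|\le\rho_j\}$ contains an interval of length $d$ on which $\int w^2\le2B_4^2d^{2s+1}$. By (5.1), the two components contain points $x_-$ and $x_+$ at which $|w^{(i)}|\le CB_4d^{s-i}$ for $i<s$.

Between $x_-$ and $x_+$ replace $w$ by zero, except on an interval of length $C_0d$ at each end. On those intervals use the Hermite polynomials that match derivatives of orders less than $s$. Their $s$'th derivatives are at most $CB_4/C_0\le B_4/2$, for a suitable $C_0$, and their values are $O(B_4d^s)$. For small $\epsilon$ the modified function $g_0+w$ is therefore in $G$. Minimality of $g_*$ gives

$$e_{j+1}\le CB_4^2d^{2s+1}=Cde_j/b_j\le C\epsilon^{1/(2s)}e_j\le2^{-2s-1}e_j .$$

This completes the induction, and $w=0$ on $[x_0-\rho,x_0+\rho]$. ∎

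### Step (v). Proof of Proposition 2.

Write $J(v)=\int v\,dW-\frac12\int v^2$. Divide $[0,L]$ into $\lfloor L\rfloor$ equal intervals $S$. Let $\omega_S$ be the oscillation of $W$ on $S$, and put $\Omega=\sum_S(1+\omega_S^2)$. By integration by parts and (5.1),

$$\Big|\int v\,dW\Big|\le C\sum_S\omega_S[v]_S\le\frac14\int v^2+C\Omega$$

for every admissible $v$. Hence $0\le F^0\le F\le CL$, and $J(v)\ge0$ implies $\int v^2\le C\Omega$.

Concatenation shows that $F^0$ is superadditive in $L$. So $F^0/L$ converges to its supremum $\kappa_s(\gamma)$. This is positive, because $E\max\{J(v),0\}>0$ for any nonzero admissible $v$ of compact support. It is concave, because $J$ is concave and the constraint is jointly convex in $(v,\gamma)$.

It remains to compare $F$ with $F^0$. For a large constant $C_1$, the event $\Omega>C_1L$ has probability $O(1/L)$, and by the Cauchy–Schwarz inequality it contributes $o(L)$ to $F$. Off this event, take any admissible $v$ with $J(v)\ge0$. Then $\sum_S[v]_S^2\le CL$, and (5.1) with $d=L^{1/(2s+1)}$ gives $|v^{(j)}|\le Cd^{s-j}$.

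Let $0\le\chi\le1$ be smooth and compactly supported in $(0,L)$, equal to one on $[L^{1/2},L-L^{1/2}]$, with $|\chi^{(j)}|\le CL^{-j/2}$. Then $(\chi v)^{(s)}=\chi v^{(s)}+O(dL^{-1/2})$, and $dL^{-1/2}\to0$. Since $|\gamma|<1$, for fixed $\epsilon\in(0,1)$ the function $v_0=(1-\epsilon)\chi v$ is admissible for $F^0$ when $L$ is large. As $v_0^2\le v^2$,

$$J(v)-J(v_0)\le\epsilon\int\chi v\,dW+\int(1-\chi)v\,dW\le C\epsilon L+CL^{1/2}\Big(\sum{}'\omega_S^2\Big)^{1/2}.$$

The last sum is over the $O(L^{1/2})$ intervals on which $\chi\not\equiv1$. Thus $F\le F^0+C\epsilon L+o(L)$, and we let $\epsilon\to0$. ∎

### Step (vi). Linearization of the criteria.

Assume (2.2)–(2.4). Divide $I$ into *cells* $S$ of length $\ell$, the last having length between $\ell$ and $2\ell$. For $g\in G$ put

$$\eta^2=\ell^{2s}+H(g),\qquad \eta_S^2=\ell^{2s}+\ell^{-1}\int_Su^2 .$$

By (5.1) and (5.8), $[u]_S\le C\eta_S$ and $\ell\sum_S\eta_S^2\le C\eta^2$. Call a random function of $g$ *negligible* if it is $\prec n^{-c}\eta^2$ for some $c>0$. Since $h=\ell^{2s+1}$, any term $\prec h\ell^{-1/2}$ is negligible.

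*Linear terms.* Take any nonrandom partition of a bounded interval into intervals $S'$ of length at least $1/n$. Lemma 1, with $s=\delta=1$, gives

$$\int_{S'}\psi\,d\alpha\prec(h|S'|)^{1/2}[\psi]_{S'} \tag{5.9}$$

for all these intervals and all Lipschitz $\psi$. In particular $\xi\prec1$ and $\partial_t\xi\prec1$. By (5.4), $\beta_n$ is uniformly Lipschitz in $(x,t)$ and equals $\beta+O(h)$. Also $M_n=M+O(h)$.

Consider the functions of $y$ given by

$$1_I(y)\beta_n\{y,g(y)\},\qquad \int_I\beta_nK_{hg(x)}(x-y)\,dx,\qquad \int_I\beta_n\tilde K_{\tilde h}(x-y)\,dx,$$

where the third uses the pilot (3.2). Let $d=h$ for the first two and $d=\tilde h$ for the third. Use a partition into intervals of length comparable to $d$, with the ends of $I$ among the division points.

Away from those ends, each function is uniformly Lipschitz and within $O(d)$ of $1_I(y)\beta\{y,g(y)\}$. For the integrals this follows on substituting $x=y+d\tau$. The difference therefore has $[\,\cdot\,]_{S'}=O(d)$, except on $O(1)$ intervals where it has $[\,\cdot\,]_{S'}=O(1)$. By (5.9), the integral of each function against $\alpha$ differs from $\int_I\beta\,d\alpha$ by a term $\prec(hd)^{1/2}$, which is negligible. So (5.5) and (5.6) give, up to negligible terms,

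$$nh\,\mathrm{ISE}=M+Q+2\int_I\beta\,d\alpha,\qquad nh(\mathrm{CV}+T)=M+Q-D. \tag{5.10}$$

*Taylor remainders.* Define random signed measures on $I$ by

$$\int u\,d\mu_1=\frac hnU_2\Big\{\int_Iu(x)\,\partial_t[K_{ht}(x-y)K_{ht}(x-z)]_{t=g_*(x)}\,dx\Big\},$$

$$\int u\,d\mu_2=\frac{2h}nU_2\big\{1_I(y)u(y)\,\partial_tK_{ht}(y-z)|_{t=g_*(y)}\big\},\qquad \int u\,d\mu_3=2\int_Iu\,\partial_t\beta(\cdot,g_*)\,d\alpha .$$

These are the derivatives at $g_*$ of $Q$, $D$ and $2\int_I\beta\,d\alpha$.

Fix a cell $S$ and a number $b\ge\ell^s$, and consider those $g$ with $\sup_S|u|\le b$. The function $v=u/b$ satisfies the conditions of Lemma 1. Because $K'$ is Lipschitz, the first-order Taylor remainder of each integrand is $O(b^2)$, with Lipschitz constant $O(b^2)$ as a function of $v$. Here $Q$ is written as in (5.7), and $D$ is likewise written as $n^{-1}U_2$ of a bounded integrand. The lemma bounds the contribution of $S$ to each remainder by a term $\prec b^2(h\ell)^{1/2}$.

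Only $O(\log n)$ dyadic values of $b$ are needed, and for each $g$ one of them satisfies $\sup_S|u|\le b\le C\eta_S$. The total remainder is thus $\prec\ell^{s+1}\sum_S\eta_S^2\le C\ell^s\eta^2$, which is negligible.

*The double kernel criterion.* Write $(nh)^{1/2}(\tilde f-\varphi)=\tilde\xi+\tilde\beta$, where $\tilde\xi=\tilde K_{\tilde h}*\alpha$. By (5.9), $\tilde\xi\prec(h/\tilde h)^{1/2}$. Apart from a term free of $g$,

$$nh\,\mathrm{DK}(g)=nh\,\mathrm{ISE}(g)-2\int_I(\xi+\beta_n)(\tilde\xi+\tilde\beta).$$

Under (3.2), $\tilde\beta=O(h^{-r}\tilde h^{r+1})=O(h\ell^{-1/2})$, so the terms containing it are negligible. We saw above that $\int_I\beta_n\tilde\xi$ may be replaced by $\int_I\beta\,d\alpha$. For large $n$ the supports of $K_{ht}$ and $\tilde K_{\tilde h}$ are disjoint, and so

$$\int_I\xi\tilde\xi=\frac1n\int U_2\{1_I(y+h\tau)K_{g(y+h\tau)}(\tau)\,h\tilde K_{\tilde h}(y+h\tau-z)\}\,d\tau .$$

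Apply the argument just used to the increment of this expression between $g_*$ and $g$. Now $d=\tilde h$ in Lemma 1, and the integrand and its Lipschitz constant are $O(bh/\tilde h)$. The increment is $\prec(h/\tilde h)^{1/2}\ell^{s+1}\sum_S\eta_S\le C(h/\tilde h)^{1/2}\eta^2$, which is negligible.

Under (3.3) with $k>\nu$, we have $\tilde\xi+\tilde\beta\prec(h/\tilde h)^{1/2}=\ell^s(\ell/\tilde h)^{1/2}$, and $\ell/\tilde h$ is a negative power of $n$. The increment of $\xi+\beta_n$ is $\prec|u|$. The increment of the whole cross term is therefore negligible.

*Conclusion.* For $\theta\in\mathbb R^3$ put $\mu_\theta=\sum_j\theta_j\mu_j$. Each criterion $\mathcal C$ satisfies

$$nh\{\mathcal C(g)-\mathcal C(g_*)\}=H(g)+\int u\,d\mu_\theta+\text{a negligible term}, \tag{5.11}$$

with the following values of $\theta$.

| $\mathcal C$ | MISE | ISE | CV | DK with (3.2) | DK with (3.3), $k>\nu$ |
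|---|---|---|---|---|---|
| $\theta$ | $(0,0,0)$ | $(1,0,1)$ | $(1,-1,0)$ | $(1,0,0)$ | $(1,0,1)$ |

### Step (vii). The limiting value of the minimum.

Define

$$V_n(\theta)=-\ell^{-2s}\min_{g\in G}\Big\{H(g)+\int u\,d\mu_\theta\Big\},\qquad |\theta|^2=\int(\theta_1K*\dot K+\theta_2\dot K)^2+\tfrac14rR\,\theta_3^2 .$$

Let $\langle\cdot,\cdot\rangle$ be the bilinear form associated with $|\cdot|^2$.

**LEMMA 3.** *For each $\theta$, $V_n(\theta)\to\Gamma|\theta|^q$ w.o.p.*

*Proof. Reduction to blocks.* For each interval $S'\subset I$ with $|S'|\ge h$, Lemma 1 with $s=\delta=1$ gives

$$\Big\|\sup_{[\psi]_{S'}\le1}\Big|\int_{S'}\psi\,d\mu_\theta\Big|\Big\|_p\le C_p(h|S'|)^{1/2}. \tag{5.12}$$

For a cell $S$, let $\omega_S$ be this supremum divided by $(h\ell)^{1/2}=\ell^{s+1}$. All its moments are uniformly bounded.

Fix an integer $L$, and group the cells into blocks $b$ of $L$ consecutive cells, the last block possibly having fewer. Put $\Omega_b=\sum_{S\subset b}(1+\omega_S^2)$. On a block with left end $x_b$, write $u(x_b+\ell y)=\ell^sv(y)$. Then $|v^{(s)}|\le2B_4$. Define

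$$Z_b(v)=-\ell^{-2s-1}\int_bu\,d\mu_\theta,\qquad P_b(v)=\int\{\ell^{-2s}\varrho(\cdot,\ell^sv)+\ell^{-2s}|\Lambda v^{(s)}|+\ell^{-s}|\zeta v|\}\,dy,$$

where $\varrho$, $\Lambda$ and $\zeta$ are evaluated at $x_b+\ell y$.

Let $Y_b$ be the supremum of $Z_b-P_b$ over $g\in G$. Let $Y_b^0$ be the supremum of $Z_b-\ell^{-2s-1}H(g)$ over those $g\in G$ for which $u$ has compact support in the interior of $b$. Perturbations of the latter kind on different blocks can be added without leaving $G$, and their values of $H$ add. With (5.8), this gives

$$\ell\sum_bY_b^0\le V_n(\theta)\le\ell\sum_bY_b . \tag{5.13}$$

We have $P_b(v)\ge c\int v^2$. So by (5.1), $|Z_b(v)|\le\frac12P_b(v)+C\Omega_b$. Hence $0\le Y_b^0\le Y_b\le C\Omega_b$, and only functions with $P_b(v)\le C\Omega_b$ matter for $Y_b$.

Both $Y_b$ and $Y_b^0$ depend only on the points within $Ch$ of $b$. By (5.2), each side of (5.13) differs from its mean by a term $\prec\ell^{1/2}$. If $b(x)$ is the block containing $x$, then

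$$\ell\sum_bEY_b=\int_IL^{-1}EY_{b(x)}\,dx+O(\ell),$$

and likewise for $Y_b^0$. The integrands are bounded uniformly in $n$ and $L$. By Fatou's lemma and dominated convergence, it suffices to study them for almost every $x$, letting first $n\to\infty$ and then $L\to\infty$.

*The noise on a block.* Fix an interior point $x$, and let $b=b(x)$. For Lipschitz $v$, use the variance formulae of Step (i), substitute $z=y-h\tau$, and note that

$$\partial_tK_t=t^{-1}\dot K_t,\qquad \partial_t(K_t*K_t)=2t^{-1}(K*\dot K)_t .$$

Dominated convergence gives $\operatorname{var}Z_b(v)\to\sigma^2\int_0^Lv^2$, where, with all functions evaluated at $x$,

$$\sigma^2=8f^2g_*^{-3}\int(\theta_1K*\dot K+\theta_2\dot K)^2+4\theta_3^2f\,\{\partial_t\beta(x,g_*)\}^2 . \tag{5.14}$$

Cut $b$ into $N\asymp\ell/h$ equal intervals of length at least $h$. Then $Z_b(v)$ is a sum of $N$ centred variables with bounded range of dependence and, by (5.12), $L^4$ norms $O(N^{-1/2})$. Such sums are asymptotically normal when their variances converge (Orey 1958). By linearity, the finite-dimensional laws of $Z_b$ converge to those of $v\mapsto\sigma\int v\,dW$.

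Let $\mathcal B\subset C[0,L]$ be a closed set of uniformly bounded, uniformly Lipschitz functions. Applying (5.12) on intervals of length about $\epsilon\ell$ gives, for large $n$,

$$E\sup\{|Z_b(v-v')|:v,v'\in\mathcal B,\ |v-v'|\le\epsilon\}\le CL\epsilon^{1/2}.$$

Thus the convergence holds in law in $C(\mathcal B)$. By (5.12), $\sup_{\mathcal B}|Z_b|$ is uniformly integrable.

*Upper bound.* Let $x$ be of one of the types in Lemma 2, and fix $N_0$. The event $\Omega_b>N_0$ contributes at most $C_L/N_0$ to $EY_b$. Off this event, we need only consider the nonrandom set $\mathcal B_n$ of admissible $v$ with $P_b(v)\le CN_0$. By (5.1), all the sets $\mathcal B_n$ lie in one compact set $\mathcal B$ of the kind just described. Uniformly on $\mathcal B_n$,

$$P_b(v)\ge\tfrac12m_2(x)\int v^2-o(1).$$

Every subsequential uniform limit of functions $v_n\in\mathcal B_n$ lies in a set $\mathcal U$, as follows.

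- For type 1, $\mathcal U=\{v:|v^{(s)}+g_0^{(s)}(x)|\le B_4\}$, by continuity of $g_0^{(s)}$.
- For type 2, $\mathcal U$ consists of the polynomials of degree less than $s$, since $\int|v_n^{(s)}|=O(\ell^{2s})$.
- For type 3, $\mathcal U=\{0\}$, since $\int|\zeta v_n|=O(\ell^s)$ and $\zeta(x_b+\ell\,\cdot)\to\zeta(x)$ in $L^1[0,L]$.

By compactness, $\mathcal B_n$ eventually lies in any neighbourhood of $\mathcal U\cap\mathcal B$. Using the convergence of $Z_b$, and then letting $N_0\to\infty$, we obtain

$$\limsup_nEY_b\le E\sup_{v\in\mathcal U}\Big\{\sigma\int_0^Lv\,dW-\frac12m_2(x)\int_0^Lv^2\Big\}. \tag{5.15}$$

For types 2 and 3 the right side is at most $s\sigma^2/\{2m_2(x)\}$. After division by $L$, these points contribute nothing in the limit.

*Lower bound.* Let $x$ be of type 1, and let $v\in\mathcal U$ have compact support in $(0,L)$. For $0<\epsilon<1$, the function $v_\epsilon=(1-\epsilon)v$ is admissible for $Y_b^0$ when $n$ is large. Since $m_1=0$ near $x$, the corresponding value of $\ell^{-2s-1}H$ tends to $\frac12m_2(x)\int v_\epsilon^2$.

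Apply finite-dimensional convergence to finitely many such functions together with zero, and then increase the finite set to a countable dense one. It follows that $\liminf EY_b^0$ is at least the right side of (5.15), with the supremum restricted to compactly supported $v$.

*Evaluation.* For type 1 both bounds vanish if $\sigma=0$. Otherwise substitute $v(y)=B_4d^s\,\bar v(y/d)$, where $d^{s+1/2}=\sigma/(m_2B_4)$. By Brownian scaling the two bounds become $(\sigma^2/m_2)F(L/d,\gamma)$ and $(\sigma^2/m_2)F^0(L/d,\gamma)$, with $\gamma=g_0^{(s)}(x)/B_4$. By Proposition 2, after division by $L$ both tend to

$$\kappa_s(\gamma)\,\sigma^q\,m_2^{1-q}\,B_4^{2-q}.$$

On $A$ we have $\beta(x,g_0)^2=Rf/(2rg_0)$. So $m_2=(2r+1)Rfg_0^{-3}$, and (5.14) becomes $\sigma^2=8f^2g_0^{-3}|\theta|^2$. Integration over $A$ gives $\Gamma|\theta|^q$, by (3.1). ∎

### Step (viii). Proofs of Theorem 2 and of Theorem 3(a) and (c).

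All limits in this step are w.o.p. Let $g_n=g_*+u_n$ minimize a criterion satisfying (5.11). For every $g\in G$,

$$-\int u\,d\mu_\theta\le\tfrac12H(g)+\tfrac12\ell^{2s}V_n(2\theta).$$

Comparison with $g_*$ shows that $H=O(\ell^{2s})$ w.o.p., both at $g_n$ and at the minimizer defining $V_n(\theta)$. Negligible terms are therefore $o(\ell^{2s})$ at both functions. Since $nh\ell^{-2s}=n\ell$, Lemma 3 gives

$$n\ell\{\mathcal C(g_*)-\min_G\mathcal C\}\to\Gamma|\theta|^q,\qquad \ell^{-2s}\Big\{H(g_n)+\int u_n\,d\mu_\theta\Big\}\to-\Gamma|\theta|^q. \tag{5.16}$$

Suppose $|\theta|>0$. For any $\theta'$ and any real $t$,

$$-t\,\ell^{-2s}\int u_n\,d\mu_{\theta'}\le V_n(\theta+t\theta')+\ell^{-2s}\Big\{H(g_n)+\int u_n\,d\mu_\theta\Big\}\to\Gamma(|\theta+t\theta'|^q-|\theta|^q).$$

Taking $t$ small and of either sign, we find that

$$\ell^{-2s}\int u_n\,d\mu_{\theta'}\to-q\Gamma|\theta|^{q-2}\langle\theta,\theta'\rangle .$$

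The case $\theta'=\theta$, with (5.16), gives $\ell^{-2s}H(g_n)\to(q-1)\Gamma|\theta|^q$. Thus, for a second criterion $\mathcal C'$ with parameter $\theta'$,

$$n\ell\{\mathcal C'(g_n)-\min_G\mathcal C'\}\to\Gamma\big\{|\theta'|^q+(q-1)|\theta|^q-q|\theta|^{q-2}\langle\theta,\theta'\rangle\big\}. \tag{5.17}$$

The squared norms of $(1,0,0)$, $(1,0,1)$ and $(1,-1,0)$ are $a_0$, $a_1$ and $a_2$. Their products with $(1,0,1)$ are $a_0$, $a_1$ and $a_3$. Substitution in (5.16) and (5.17) gives all the stated constants.

These limits carry over to samples of size $n$, as explained in Step (i), which proves Theorem 2. For such samples ISE is bounded by a fixed power of $n$. Convergence w.o.p. therefore implies convergence of expectations, uniformly over $\mathcal F_n$. This proves Theorem 3(a) and (c). ∎

### Step (ix). Proof of Theorem 3(b).

We now work with samples of size $n$. By part (a), only the lower bound is needed. Fix $0<\epsilon<1/2$. For every $g\in G$,

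$$\ell^{-2s}\Big\{(1-2\epsilon)H(g)+\int u\,d\mu_1\Big\}\ge-(1-2\epsilon)\,V_n\big((1-2\epsilon)^{-1},0,0\big).$$

Combine this with (5.11), (5.16) and Lemma 3. Then w.o.p., uniformly over $\mathcal F_n$ and for all $g\in G$,

$$n\ell\{\mathrm{ISE}(g)-\min_G\mathrm{ISE}\}\ge\Gamma\{a_1^{q/2}-(1-2\epsilon)^{1-q}a_0^{q/2}\}-3\epsilon+\ell^{-2s}\Big(\epsilon\eta^2+\int u\,d\mu_3\Big). \tag{5.18}$$

Every term is bounded by a power of $n$, so we may take expectations at the cost of $o(1)$. It suffices to construct a prior on $\mathcal F_n$ under which, uniformly over selectors $\check g=g_*+u$,

$$E\int u\,d\mu_3=o(E\eta^2). \tag{5.19}$$

*The prior.* Let $d=\ell^{1+c}$, with $c>0$ small. Take a smooth function $\chi$ supported in $[-1,1]$ whose integer translates sum to one. Put $\chi_j(x)=\chi(x/d-j)$, retaining only those $j$ with $[(j-1)d,(j+1)d]\subset I$. Let the $\vartheta_j$ be independent, with density $\varpi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. This density vanishes at the endpoints and has finite Fisher information. Define

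$$\varphi\propto f\exp\Big(\tau\sum_j\vartheta_j\chi_j\Big),\qquad \tau=(\ell/d)(nd)^{-1/2}.$$

Since $n=\ell^{-2\nu-1}$,

$$\|\varphi-f\|_{(i)}\le C\tau d^{-i}=C\ell^{\,\nu-i-(i+3/2)c},\qquad i\le k.$$

We have $k<\nu$ and $\nu-r=(2r+1)s>2s+1$. So for small $c$ and large $n$, all these densities belong to $\mathcal F_n$.

*Approximation of the linear term.* Put $\psi=2u\,\partial_t\beta(\cdot,g_*)$, so that $\int u\,d\mu_3=\int_I\psi\,d\alpha$. The function $\psi$ depends on the data but not otherwise on $\vartheta$. It satisfies $[\psi]_S\le C\eta_S$, and hence $d\sum_j\psi(jd)^2\le C\eta^2$.

The values of $\eta_S$ on adjacent cells are comparable, by (5.1) and Taylor's formula. Divide each cell $S$ into intervals $S'$ of length comparable to $d$. Then

$$\Big[\psi-\sum_j\psi(jd)\chi_j\Big]_{S'}\le C(d/\ell)\,\eta_S,$$

except on $O(1)$ intervals at the ends of $I$, where the bound is $C\eta_S$. By (5.9),

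$$\int_I\psi\,d\alpha-\sum_j\psi(jd)\int\chi_j\,d\alpha\prec(hd)^{1/2}\sum_S\eta_S\le C(d/\ell)^{1/2}\ell^s\eta . \tag{5.20}$$

*Integration by parts.* The derivative of the log likelihood with respect to $\vartheta_j$ is $\tau(n/h)^{1/2}\int\chi_j\,d\alpha$. Integrating by parts in $\vartheta_j$ gives

$$E\Big\{\psi(jd)\int\chi_j\,d\alpha\Big\}=-\tau^{-1}(h/n)^{1/2}\,E\Big\{\psi(jd)\frac{\varpi'(\vartheta_j)}{\varpi(\vartheta_j)}\Big\}.$$

Sum over the $O(1/d)$ indices and use the Cauchy–Schwarz inequality. The absolute value of the sum is at most

$$C\tau^{-1}(h/n)^{1/2}d^{-1}(E\eta^2)^{1/2}=C(d/\ell)^{1/2}\ell^s(E\eta^2)^{1/2}.$$

Since $\ell^s\le\eta$ and $d/\ell$ is a negative power of $n$, this bound and (5.20) prove (5.19). The supremum over $\mathcal F_n$ is at least the average under the prior. Taking expectations in (5.18), and letting $n\to\infty$ and then $\epsilon\to0$, completes the proof. ∎
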